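# The Price of Leaving the Convex Hull, with Applications to Proof of Location

Claude

*Autonomous unpublished manuscript*

## Abstract

Milionis, Ernstberger, Bonneau, Kominers, and Roughgarden study how to elicit the location of a "source" that can inflate its Euclidean distances to a set of "observers." Their guarantee covers sources inside the observers' convex hull. We determine what it costs to go outside the hull, when the source has a private 1-Lipschitz value for the published location and must be willing to take part.

Suppose the hull has inradius $r>0$ and the source is uniform on a ball of radius $R$ in $\mathbb R^d$ about the incenter. A blind guess then has root-mean-square error $m=R/\sqrt{d+2}$ in each direction. We prove that any mechanism with error at most $\epsilon\le m$ has expected payment at least
$$\frac{m(m-\epsilon)}{r}-2m$$
in the worst case over private values. This holds even with interaction, randomization, and unlimited fines. With noiseless measurements, a strictly truthful one-round mechanism comes arbitrarily close to $m(m-\epsilon)/r$. Exact recovery therefore has a price quadratic in $R$, although no lie is worth more than $2R$.

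If the source can also capture any $k$ observers, and capture must be unprofitable, the same bounds hold with the Tukey region of depth $k+1$ in place of the hull. When that region has no interior, no mechanism of finite cost beats the blind guess on a suitably centered ball. Avoiding this takes exactly $2k+d+1$ observers. If the source instead owns $k$ observers and collects their pay, $k+d+1$ observers suffice.

## 1 Introduction

### 1.1 Sources That Are Not Surrounded

A network wants to publish the location of a device, called the *source*. Its only evidence comes from *observers* at known positions, which time the source's replies. By answering late, the source can appear farther from any observer than it really is.

Milionis et al. (2025) formulated this as a mechanism design problem for decentralized physical infrastructure networks (DePIN). Inside the convex hull of the observers, no location can pass for another, so their condition of *source identifiability* holds. On regions that extend substantially beyond the hull, it fails. They advise the designer to surround the source.

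A network may be unable to follow that advice. Its observers may sit in one city while its sources are spread over a continent. It can still use money: if a source at $x$ can pass for one at $x'$, the mechanism can pay more at $x$. The difference must outweigh whatever the source gains elsewhere from being certified at $x'$, such as customers or favorable regulation. The designer will rarely know which false location is the attractive one. This leads to two questions:

1. What does it cost to recover locations outside the hull?
2. How much of that cost can be saved by accepting an approximate answer?

And in the other direction:

3. When is no budget large enough?

### 1.2 Our Contributions

We assume throughout that the source is a single device, that it can enlarge but not shorten its distance to an uncompromised observer, and that it has a private 1-Lipschitz value for the published location. Our main bounds depend on the observers through one number, the *depth radius* $r$. Without captured observers, this is the inradius of their hull. Let $B_R$ be the ball of radius $R$ about the corresponding center.

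The analytical results are as follows.

- **A lower bound at every location.** If $r>0$, exact recovery on any region containing $B_R$ requires paying a source at $x\in B_R$ at least $(R^2-|x|^2)/(2r)-2R$ (Theorem 3.2).
- **The trade-off between cost and accuracy.** For the uniform prior on $B_R$ and $r>0$, error $\epsilon$ costs at least $m(m-\epsilon)/r-2m$. If $r\le0$, no mechanism of finite cost improves on a blind guess (Theorem 3.3).
- **A matching mechanism.** For noiseless measurements and $r>0$, both bounds are attained up to their additive terms. This holds in every dimension and for every arrangement of observers (Theorem 3.4).
- **Other regions.** For $r>0$, we find the leading constant for exact recovery on dilations of any compact region that is star-shaped about the center (Proposition 4.1).

They have several consequences for network design.

- Rough answers are also expensive. Removing one percent of the blind guess's error costs, asymptotically, one percent of the quadratic price.
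- Collateral cannot replace these payments, because the lies behind the lower bounds look exactly like equilibrium behavior at another location.
- An observer that the source owns is easier to handle than one it has captured. The thresholds for exact recovery are $k+d+1$ and $2k+d+1$ observers, respectively (Propositions 4.2 and 5.1).

### 1.3 Related work

The closest work is Milionis et al. (2025). Their source has no outside interest, and they ask whether strict truthfulness is possible. We add the outside interest and ask for the price. To our knowledge, no earlier work bounds this price.

Our mechanism is strictly truthful on regions where the source is not identifiable, which calls for a comment on their Theorem 3.1. Its proof takes two types that can produce the same signal distribution and assumes that both produce it in equilibrium. Our payments lead one of the two types to avoid it. Song et al. (2026), who study a Gaussian version of the problem, make a related observation. They restrict their impossibility theorem to monotone rewards, noting that a rule which punishes high reports would deter manipulation.

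Qazi (2026) bounds the collateral and reputation loss needed to deter detectable deviations in DePIN. Goel et al. (2020) and Wuthrich et al. (2023) study elicitation from agents who care about the outcome. Secure positioning within a triangle of verifiers goes back to Čapkun and Hubaux (2006), and Basilico et al. (2014) analyze it as a game. Shmatikov and Wang (2007) allow colluding verifiers in protocols that force all distances to change by the same amount. Chandran et al. (2009) give impossibility results for attackers with several devices, whom we do not consider.

Our problem is one of mechanism design with partial verification (Green and Laffont 1986). It is standard to compute rents as longest paths (Rochet 1987) and to weight incentive constraints by a flow (Vohra 2011; Cai et al. 2016). The inequality behind our upper bound is Raik's estimate for Fejér monotone sequences (see Bauschke and Combettes 2011, Chapter 5; Arakcheev and Bauschke 2025). Repeated reflection in the faces of a polyhedron is the relaxation method of Motzkin and Schoenberg (1954), which we run backwards. The new step is an explicit flow along these reflections that matches the upper bound at every accuracy.

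With captured observers, our imitation relation is a supermajority relation on Euclidean preferences. Its core and cycles are classical subjects (Greenberg 1979; Schofield 1984).

## 2 Setting

### 2.1 The basic model

Fix observers at $p_1,\dots,p_n\in\mathbb R^d$, a compact region $\mathcal X\subset\mathbb R^d$, and an integer $0\le k<n$. All agents are risk-neutral. Play proceeds as follows.

1. The source privately learns its location $x\in\mathcal X$ and a 1-Lipschitz *outside value* $f:\mathbb R^d\to\mathbb R$. The Lipschitz constant only fixes the unit of money.
2. The mechanism runs, possibly with randomness and many rounds of messages. Whenever observer $i$ measures, the source chooses an *apparent distance* $y_i\ge|x-p_i|$.
3. The source may *capture* up to $k$ observers of its choice. For these, it can choose any $y_i\ge0$. It does not receive their payments.
4. The mechanism publishes a point $z\in\mathbb R^d$ and pays the source a possibly negative amount. The source's utility is its payment plus $f(z)$.

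Fix any strategies for the observers. A *plan* specifies the source's messages and apparent distances in every contingency. The true location affects which plans are feasible, but not the outcome of a given plan. We assume that expected payments are finite and that the functions we average are measurable.

For $k=0$ and $f=0$, this is the delay model of Milionis et al. (2025, Section 2.2). Their general formalism also allows any distribution that belongs to no type, physically possible or not. We allow only delays and capture, and our upper bounds rely on this.

**Definition 1 (Resistance and rent).** A mechanism is *$k$-resistant* if it comes with plans $s(x,f)$ such that:

- $s(x,f)$ is feasible at $x$ without capture;
- $s(x,f)$ maximizes expected utility among all plans feasible at $x$, including those that use capture;
- the expected payment $U(x)$ under $s(x,0)$, called the *rent*, is nonnegative.

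The first two conditions make capture unprofitable. In particular, they exclude rewarding the source for showing which observers it controls. The third says that a source with no outside interest is willing to participate.

**Definition 2 (Error and cost).** For a unit vector $u$, let
$$e_u(x)=\sup_f\big(\mathbb E_{s(x,f)}\langle u,z-x\rangle^2\big)^{1/2}.$$
The mechanism is *exact* if all $e_u$ vanish. Given a prior on $\mathcal X$, it has *error at most $\epsilon$* if $\mathbb E_x[e_u(x)^2]\le\epsilon^2$ for every $u$. Its *cost* is $\mathbb E_x[U(x)]$.

Since $s(x,0)$ maximizes the payment, the cost is the expected payment in the worst case over outside values.

We now describe which locations can pass for which. Write $x\to x'$ if $|x'-p_i|\ge|x-p_i|$ for all but at most $k$ observers. Let $q(v)$ be the $(k+1)$-st largest of the numbers $\langle p_i,v\rangle$. This function is positively homogeneous and $P$-Lipschitz, where $P=\max_i|p_i|$. Because
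$$|x'-p_i|^2-|x-p_i|^2=|x'|^2-|x|^2-2\langle p_i,x'-x\rangle,$$
we have
$$x\to x'\quad\Longleftrightarrow\quad |x'|^2-|x|^2\ge2q(x'-x).\tag{1}$$

**Definition 3 (Depth radius).** The *depth radius* is
$$r=\max_{c\in\mathbb R^d}\ \min_{|u|=1}\big(q(u)-\langle c,u\rangle\big).$$
A maximizer $c$ is a *center*. We always place the origin at a center.

The set $T=\{c:\langle c,u\rangle\le q(u)\text{ for all }u\}$ is the region of depth at least $k+1$ in the sense of Tukey (1975). For $k=0$ it is the convex hull. We have $r>0$ exactly when $T$ has an interior point, and then $r$ is its inradius.

The next lemma is a standard optimality condition, proved in Appendix A.

**Lemma 2.1.** *A center exists. With the origin at a center, $q(v)\ge r|v|$ for all $v$. Moreover, there are finitely many unit vectors $u_j$ and positive weights $\lambda_j$ with*
$$q(u_j)=r,\qquad\sum_j\lambda_j=1,\qquad\sum_j\lambda_ju_j=0.$$

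### 2.2 Example: two observers on a line

Put observers at $-r$ and $r$, and let $k=0$. A source at $0$ can pass for one at $2r$ by delaying its replies to the left observer. A source at $2r$ can pass for one at $-4r$ by delaying its replies to the right observer. Continuing,
$$0\to2r\to-4r\to6r\to\cdots.$$
The steps have lengths $2r,6r,10r,\dots$. Each step is worth its full length to some source, so an exact mechanism's rent must fall by that much.

After $t$ steps, the chain is at distance $R=2rt$ from the origin and has length $2rt^2=R^2/(2r)$. No single source wants to travel the whole chain. The designer pays for all of it because it does not know which way the source wants to go.

## 3 Main results

We prove the lower bounds first. Both rest on one consequence of incentive compatibility.

**Lemma 3.1 (Imitation).** *In a $k$-resistant mechanism, let $x\to x'$ be distinct points of $\mathcal X$, and let $u=(x'-x)/|x'-x|$. Then*
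$$U(x)-U(x')\ge|x'-x|-e_u(x)-e_u(x').$$

*Proof.* Take $f=\langle u,\cdot\rangle$. Let $\pi$ and $z$ be the expected payment and the output under $s(x,f)$. Let $z'$ be the output under $s(x',0)$.

The plan $s(x',0)$ uses no capture at $x'$. It is therefore feasible at $x$ after capturing the at most $k$ observers that are closer to $x'$ than to $x$. Hence
$$\pi+\mathbb E\langle u,z\rangle\ge U(x')+\mathbb E\langle u,z'\rangle.$$
Now use $U(x)\ge\pi$, together with $\mathbb E\langle u,z\rangle\le\langle u,x\rangle+e_u(x)$ and $\mathbb E\langle u,z'\rangle\ge\langle u,x'\rangle-e_u(x')$. ∎

The lies we use are mirror images. Put $b=\max(r,0)$ and, for the vectors of Lemma 2.1, define
$$h_j(x)=b-\langle x,u_j\rangle,\qquad\sigma_j(x)=x+2h_j(x)u_j.$$
The map $\sigma_j$ is reflection in the hyperplane $h_j=0$. It preserves volume and reverses the sign of $h_j$. Direct computation gives
$$|\sigma_j(x)|^2-|x|^2=4b\,h_j(x),\qquad\sum_j\lambda_jh_j(x)=b.\tag{2}$$
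Since $q(u_j)\le b$, (1) and (2) imply
$$h_j(x)>0\quad\Longrightarrow\quad x\to\sigma_j(x).\tag{3}$$

**Theorem 3.2 (Rent at every location).** *Let $r>0$ and $\mathcal X\supseteq B_R$. Every exact $k$-resistant mechanism satisfies*
$$U(x)\ge\frac{R^2-|x|^2}{2r}-2R\qquad\text{for all }x\in B_R.$$

*Proof.* If $R<2r$, the right side is negative, so assume $R\ge2r$. Start from $x_0=x$. Given $x_t$, choose $j$ with $\langle x_t,u_j\rangle\le0$, which is possible because $\sum_j\lambda_ju_j=0$. Set $x_{t+1}=\sigma_j(x_t)$.

We have $r\le h_j(x_t)\le r+|x_t|$. Thus $x_t\to x_{t+1}$, and (2) gives
$$|x_{t+1}|^2-|x_t|^2=2r|x_{t+1}-x_t|\ge4r^2,\qquad|x_{t+1}|\le|x_t|+2r.$$
The sequence therefore leaves $B_R$, and its last point $x_N$ in $B_R$ has $|x_N|>R-2r$. Summing Lemma 3.1 along the sequence,
$$U(x)\ge U(x_N)+\frac{|x_N|^2-|x|^2}{2r}\ge\frac{(R-2r)^2-|x|^2}{2r}.$$
This implies the stated bound. ∎

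A mechanism that is accurate only on average can give up on any single chain. We therefore use all reflections at once, weighting each by half its length. By the second identity in (2), these weights nearly balance at every location.

**Theorem 3.3 (Cost of accuracy).** *Let $x$ be uniform on $\mathcal X=B_R$, and put $m=R/\sqrt{d+2}$. Consider a $k$-resistant mechanism with finite cost and error at most $\epsilon$.*

1. *If $r>0$, its cost is at least $m(m-\epsilon)/r-2m$.*
2. *If $r\le0$, then $\epsilon\ge m$.*

Always publishing $z=0$ has error exactly $m$, since $\mathbb E\langle x,u\rangle^2=m^2$ for every unit vector $u$.

*Proof.* Fix $j$, and abbreviate $h=h_j$, $\sigma=\sigma_j$, and $e=e_{u_j}$. Consider the lens $\Lambda=B_R\cap\sigma(B_R)$, which $\sigma$ maps to itself. By (2), it contains every $x\in B_R$ with $h(x)\le0$.

For $x\in\Lambda$ with $h(x)>0$, Lemma 3.1 and (3) give
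$$U(x)-U(\sigma x)\ge2h(x)-e(x)-e(\sigma x).$$
Multiply by $h(x)$ and integrate over this half of the lens. Changing variables by $\sigma$ moves the terms involving $\sigma x$ to the other half, where $h$ has the opposite sign. The result is
$$\mathbb E[hU\mathbf 1_\Lambda]\ge\mathbb E[h^2\mathbf 1_\Lambda]-\mathbb E[|h|e\mathbf 1_\Lambda].\tag{4}$$

On $B_R\setminus\Lambda$ we have $h>0$ and $U\ge0$. So the left side of (4) is at most $\mathbb E[hU]$.

For the right side, let $t=\langle x,u_j\rangle$, a symmetric random variable with $\mathbb E t^2=m^2$. The lens consists of the cap $\{x\in B_R:t\ge b\}$ and its mirror image. Therefore
$$\mathbb E[h^2\mathbf 1_\Lambda]=2\,\mathbb E(t-b)_+^2=\mathbb E(|t|-b)_+^2.$$
Since $t^2-2b|t|\le(|t|-b)_+^2\le t^2$ and $\mathbb E|t|\le m$, this quantity lies between $m^2-2bm$ and $m^2$. Cauchy–Schwarz then bounds the last term of (4) by $m\epsilon$. We conclude that
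$$\mathbb E[h_jU]\ge m^2-2bm-m\epsilon.$$

Average over $j$ with weights $\lambda_j$. By (2),
$$b\,\mathbb E[U]\ge m(m-\epsilon)-2bm.$$
If $r>0$, divide by $b=r$. If $r\le0$, then $b=0$, which forces $\epsilon\ge m$. ∎

We turn to the matching construction. Assume $r>0$ and $\mathcal X\subseteq B_R$.

> **Algorithm 1: Mechanism $M(\theta,\eta)$, for $\theta\in[0,1]$ and $\eta>0$**
>
> 1. Each observer takes one measurement.
> 2. Simultaneously, the source submits $\hat x\in\mathcal X$ and each observer submits $\hat y_i$.
> 3. The mechanism publishes $z=\theta\hat x$. The claim *passes* if $\hat y_i=|\hat x-p_i|$ for all $i$.
> 4. If it passes, the source receives $(\theta+\eta)(R^2-|\hat x|^2)/(2r)$ and each observer receives $\eta$.
> 5. Otherwise, the source is fined $3R$ and the observers receive nothing.

**Theorem 3.4 (Matching mechanism).** *Suppose $r>0$, $\mathcal X\subseteq B_R$, and measurements are noiseless. For every prior on $(x,f)$, truthful reporting without delay is a strict Bayesian Nash equilibrium of $M(\theta,\eta)$. With these strategies the mechanism is $k$-resistant, and it is exact when $\theta=1$. For the uniform prior on $\mathcal X=B_R$, it has error $(1-\theta)m$ and cost $(\theta+\eta)m^2/r$.*

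*Proof.* When everyone else is truthful, an observer earns $\eta$ by reporting its reading and $0$ by reporting anything else.

The truthful source receives a nonnegative payment. Its deviations are of two kinds.

- A claim that fails loses at least $3R$ in payment and gains at most $2R$ in outside value.
- A false claim $x'$ can pass only if $x\to x'$. By (1) and Lemma 2.1,
$$|x'|^2-|x|^2\ge2r|x'-x|.\tag{5}$$
The source then loses at least $(\theta+\eta)|x'-x|$ in payment and gains at most $\theta|x'-x|$.

Both are strictly unprofitable. The error follows from $z-x=-(1-\theta)x$. The cost follows from $R^2-\mathbb E|x|^2=2m^2$. ∎

Take $\theta=1-\epsilon/m$ and let $\eta\to0$, so that the observers' pay vanishes. For $r>0$ and $0\le\epsilon\le m$, the infimal cost of error $\epsilon$ on the uniform ball satisfies
$$\frac{m(m-\epsilon)}{r}-2m\ \le\ \mathrm{cost}^*(\epsilon)\ \le\ \frac{m(m-\epsilon)}{r}.$$
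Theorem 3.4 does not claim that the truthful equilibrium is unique.

## 4 Extensions

### 4.1 What drives the price

*Leaving the depth region.* If $x'\in T$ and $x\to x'$, then (1) gives $|x'|^2-|x|^2\ge2\langle x',x'-x\rangle$, which forces $x=x'$. So when $\mathcal X\subseteq T$, the check in Algorithm 1 works with zero rent. For $k=0$ this is the convex hull argument of Milionis et al.

*Privacy of the outside value.* Suppose the designer knows $f$, and $r>0$. It can take $\theta=1$ and pay a passing claim $\max_{\mathcal X}f-f(\hat x)+\eta(R^2-|\hat x|^2)$. By (5) this is strictly truthful, and it costs at most $2R+\eta R^2$. The quadratic price comes from not knowing $f$.

*The actual outside value.* Measuring cost at $f=0$ loses little. A source with any $f$ could play $s(x,0)$, so its payment falls short of $U(x)$ by at most the sum of $\mathbb E|z-x|$ under the two plans. On average this is at most $2\sqrt d\,\epsilon$.

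*Noise.* The lower bounds remain valid if observers see noisy versions of the apparent distances, provided the noise does not otherwise depend on $x$. Lemma 3.1 is unchanged in that case. We do not prove a matching upper bound under noise.

### 4.2 Regions of other shapes

A region other than a ball may not contain the mirror images used above. The leading constant can still be computed.

Let $r>0$, and let $\mathcal X_1\subseteq B_1$ be compact and star-shaped about the origin. For $\rho>0$, let $\Omega_\rho$ be the set of unit vectors $\omega$ with $\rho\omega\in\mathcal X_1$. Define
$$\gamma(\rho)=\sup\frac{\sum_t|\omega_{t+1}-\omega_t|}{\sum_tq(\omega_{t+1}-\omega_t)},$$
where the supremum is over nonconstant finite closed walks in $\Omega_\rho$. Put $\gamma(\rho)=0$ if there are none.

**Proposition 4.1 (Star-shaped regions).** *With noiseless measurements on $\mathcal X=R\mathcal X_1$, exact $k$-resistant mechanisms have a pointwise least rent $U_R^*$. For every $\xi\in\mathcal X_1$,*
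$$\lim_{R\to\infty}\frac{U_R^*(R\xi)}{R^2}=\int_{|\xi|}^1\rho\,\gamma(\rho)\,d\rho.$$

The proof is in Appendix A. Whenever $\Omega_\rho$ has at least two points, $1/P\le\gamma(\rho)\le1/r$. So even a narrow sector of the plane has a quadratic price.

### 4.3 Self-dealing

Suppose now that the source owns some observers, so that it controls their reports and collects their pay. Milionis et al. (2025, Section 4.3) treat a coalition known to the designer. Here only a bound on its size is known.

An exact mechanism *withstands self-dealing by $k$ observers* if all equilibrium expected payments are nonnegative and the following holds. For every $(x,f)$ and every set $C$ of at most $k$ observers, no joint deviation of the source and $C$ raises the expectation of $f(z)$ plus their total pay.

Let $w$ be the least width of a slab containing $n-k$ observers. Let $D$ be the largest distance from an observer to a point of $\mathcal X$.

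**Proposition 4.2 (Owned observers).** *Suppose measurements are noiseless and the observers lie in the interior of $\mathcal X$.*

1. *A mechanism withstanding self-dealing by $k$ observers exists if and only if $w>0$. This requires $n\ge k+d+1$, and that many observers in general position suffice.*
2. *If $w>0$, the total outlay can be made arbitrarily close to $nD^2/(2w)$. If $\mathcal X$ contains all points within distance $R$ of the hull, every such mechanism has outlay at least $R^2/w-2R$ at some location.*

*Proof.* Suppose $w>0$, and fix $\alpha>1/(2w)$. Use the check of Algorithm 1 and publish $\hat x$. If the claim passes, pay observer $i$ the amount $\alpha\hat y_i^2+\eta$, and pay the source $\alpha\sum_i(D^2-\hat y_i^2)$. Otherwise, pay the observers nothing and fine the source more than the diameter of $\mathcal X$. The equilibrium outlay is $n(\alpha D^2+\eta)$, and failing the check is unprofitable.

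Let the source and $C$ pass with a false claim $x'=x+tu$, where $t>0$ and $|u|=1$. Write $\Delta_i=|x'-p_i|^2-|x-p_i|^2$. The terms for owned observers cancel in the coalition's pay, which therefore falls by $\alpha\sum_{i\notin C}\Delta_i$.

Every $\Delta_i$ in this sum is nonnegative. By the definition of $w$, some $i,j\notin C$ have
$$\Delta_i-\Delta_j=2t\langle p_j-p_i,u\rangle\ge2tw.$$
The loss is thus at least $2\alpha wt>t$, which exceeds any outside gain.

For the converse statements, choose $C$ whose complement attains $w$. The coalition acts as a single source facing the remaining observers, in an exact $0$-resistant mechanism.

If $w=0$, those observers lie in a hyperplane that meets the interior of $\mathcal X$. Two distinct mirror images $x,x'\in\mathcal X$ can then imitate each other. Applying Lemma 3.1 in both directions gives $0\ge2|x-x'|$, a contradiction.

If $w>0$, their hull has inradius at most $w/2$. Theorem 3.2, applied at its incenter, gives the lower bound.

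Finally, $w>0$ means that no hyperplane contains $n-k$ observers, which gives the stated count. ∎

## 5 Applications

### 5.1 How many observers are needed

By Theorems 3.3 and 3.4, the sign of $r$ separates exact recovery on $B_R$ from no improvement over guessing. It remains to ask when $r$ can be made positive.

**Proposition 5.1 (Captured observers).** *Some placement of $n$ observers in $\mathbb R^d$ has $r>0$ if and only if $n\ge2k+d+1$.*

*Proof.* If $r>0$, each open halfspace bounded by a hyperplane through the origin contains at least $k+1$ observers. Choose such a hyperplane through $\min(n,d-1)$ observers. Then $n\ge2(k+1)+\min(n,d-1)$, so $n\ge2k+d+1$.

For the converse we use a lemma of Gale (1956). For integers $s\ge0$ and $t\ge1$, there are $2t+s$ points on the unit sphere of $\mathbb R^{s+1}$, repetitions allowed, such that every open hemisphere contains at least $t$ of them. Take $s=d-1$ and $t=k+1$. Then $q$ is positive on the unit sphere, so $r>0$ by compactness. Adding observers cannot decrease $q$. ∎

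Capture thus requires $k$ more observers than ownership. The mechanism of Proposition 4.2 pays each observer for the distance it reports, so a source that shortens the reading of its own observer only moves money between its own accounts.

### 5.2 Placement in the plane

**Proposition 5.2 (Regular polygons).** *Let $d=2$ and $n\ge2k+3$. If all observers lie within distance $a$ of a center, then*
$$r\le a\cos\frac{(k+1)\pi}{n}.$$
*The regular $n$-gon of circumradius $a$ attains equality.*

*Proof.* We may assume $r>0$. For each observer, the unit vectors $u$ with $\langle p_i,u\rangle\ge r$ form an arc of length at most $2\arccos(r/a)$. These arcs cover the circle at least $k+1$ times. Hence $n\arccos(r/a)\ge(k+1)\pi$.

For the regular polygon, the objective in Definition 3 is concave and invariant under the polygon's rotations, so the polygon's center is a center. Every closed arc of angular length $2(k+1)\pi/n$ contains at least $k+1$ vertices. Thus $q(u)\ge a\cos((k+1)\pi/n)$ for every unit vector $u$. ∎

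For a sense of scale, place three observers in an equilateral triangle of circumradius 10 km, with $k=0$. Let the source be uniform on the concentric disc of radius 1,000 km, and let a kilometer of false displacement be worth at most one unit. No lie is worth more than 2,000 units, yet the optimal cost of exact recovery lies between 49,000 and 50,000 units.

## A Deferred Proofs

### A.1 Proof of Lemma 2.1

The function $g(c)=\min_{|u|=1}(q(u)-\langle c,u\rangle)$ is continuous and satisfies $g(c)\le P-|c|$, so it attains its maximum. Moving the origin to $c$ subtracts $\langle c,u\rangle$ from $q(u)$. We may therefore assume $g(0)=r$, which gives $q(v)\ge r|v|$.

Let $A$ be the nonempty compact set of unit vectors with $q(u)=r$. We must show that $0\in\operatorname{conv}A$.

If not, there are a unit vector $v$ and $\delta>0$ with $\langle v,u\rangle<-\delta$ on $A$. The unit vectors with $\langle v,u\rangle\ge-\delta$ form a compact set disjoint from $A$, so on that set $q\ge r+\delta'$ for some $\delta'>0$. For $0<t<\delta'$,
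$$g(tv)\ge\min\{r+t\delta,\ r+\delta'-t\}>r.$$
This contradicts the definition of $r$. ∎

### A.2 Proof of Proposition 4.1

Let $U_R^*(x)$ be the supremum of the lengths of finite chains $x\to x_1\to\cdots\to x_N$ in $\mathcal X$, allowing the chain with no steps. It is finite by (5). By Lemma 3.1, every exact $k$-resistant mechanism has $U\ge U_R^*$.

Also, $U_R^*(x)\ge|x'-x|+U_R^*(x')$ whenever $x\to x'$. So Algorithm 1, with $\theta=1$ and payment $U_R^*(\hat x)$ for a passing claim, is $k$-resistant. Thus $U_R^*$ is the least rent.

Star-shapedness makes $\Omega_\rho$ and $\gamma(\rho)$ nonincreasing in $\rho$. In particular, $\rho\gamma(\rho)$ is Riemann integrable. For unit vectors $\omega,\omega'$ and $0<a\le a'$, we use the estimates
$$\big|q(a'\omega'-a\omega)-a\,q(\omega'-\omega)\big|\le P(a'-a),\tag{6}$$
$$a|\omega'-\omega|\le|a'\omega'-a\omega|\le a|\omega'-\omega|+(a'-a).\tag{7}$$
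The first is the Lipschitz property of $q$. The second follows from $|a'\omega'-a\omega|^2=(a'-a)^2+aa'|\omega'-\omega|^2$ and the triangle inequality.

Fix a partition $|\xi|<\rho_0<\dots<\rho_L$, and write $\delta_l=\rho_l-\rho_{l-1}$. Shell $l$ is the set $R\rho_{l-1}<|x|\le R\rho_l$. Implied constants below do not depend on $R$.

**Lower bound.** If the integral is zero, there is nothing to prove. Otherwise, choose the partition so that $\gamma(\rho_L)>0$, and fix $\eta>0$. For shell $l$, pick a nonconstant closed walk $(\omega_t)$ in $\Omega_{\rho_l}$. Let $S_l$ and $Q_l$ be the numerator and denominator of its ratio.

Enter the shell at $a_0\omega_0$, where $a_0=R\rho_{l-1}+2P$. By the triangle inequality, every point of norm at most $R\rho_{l-1}$ can pass for this one. Then follow the walk repeatedly, visiting $a_t\omega_t$ with
$$a_{t+1}=a_t+(1+\eta)\,q(\omega_{t+1}-\omega_t).$$
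By (1) and (6), each step is allowed once $(1+\eta)(a_t-P)\ge a_t$, which holds for large $R$. The points remain in $\mathcal X$ while $a_t\le R\rho_l$.

The walk completes $R\delta_l/((1+\eta)Q_l)-O(1)$ laps within the shell. By (7), each has length at least $R\rho_{l-1}S_l$. Concatenate the chains from all shells and let $R\to\infty$. Optimizing the walks and letting $\eta\to0$ gives
$$\liminf_{R\to\infty}\frac{U_R^*(R\xi)}{R^2}\ge\sum_l\rho_{l-1}\gamma(\rho_l)\delta_l.$$
Suitable partitions bring this sum arbitrarily close to the integral.

**Upper bound.** Now take $\rho_L>1$, and consider any chain from $R\xi$. By (5), norms never decrease along it. The steps within $B_{R\rho_0}$ have total length at most $R^2(\rho_0^2-|\xi|^2)/(2r)$. At most $L$ steps enter a new shell, and each has length at most $2R$.

The points in shell $l$ form a consecutive block $a_t\omega_t$ with $\omega_t\in\Omega_{\rho_{l-1}}$. For a step within the block, (1) and (6) give
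$$q(\omega_{t+1}-\omega_t)\le(a_{t+1}-a_t)\frac{R\rho_l+P}{R\rho_{l-1}}.$$
These terms sum to at most $R\delta_l\rho_l/\rho_{l-1}+O(1)$. Closing the walk of directions adds at most $2P$. By the definition of $\gamma$ and (7), the block has length at most
$$R^2\,\frac{\rho_l^2}{\rho_{l-1}}\,\gamma(\rho_{l-1})\,\delta_l+O(R),$$
uniformly over chains. Therefore
$$\limsup_{R\to\infty}\frac{U_R^*(R\xi)}{R^2}\le\frac{\rho_0^2-|\xi|^2}{2r}+\sum_l\frac{\rho_l^2}{\rho_{l-1}}\gamma(\rho_{l-1})\delta_l.$$
Refine the partition, and then let $\rho_0\downarrow|\xi|$. Since $\gamma$ vanishes beyond $1$, the right side converges to the stated integral. ∎
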